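# Weight Decay Breaks the Hidden Convexity of Wasserstein GANs: Hardness of Covariance Matching with Fixed-Rank Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein GANs with quadratic-activation discriminators are among the few GANs that can be solved exactly. Sahiner et al. (2022) showed that a wide two-layer ReLU generator can be trained against such a discriminator in polynomial time when the noise matrix has fixed rank and the regularizer penalizes the generator's *outputs*. We show that this result cannot be extended to weight decay unless P = NP, although supervised training of the same network with weight decay is tractable at every fixed rank. The threshold is sharp. Rank one has a closed-form solution, while rank two, a scalar latent code with a bias, is strongly NP-hard. At rank four, even for white data, approximating the optimal value is as hard as approximating Densest $k$-Subgraph, up to a polynomial in the ratio. Under the Almost-Exponential Time Hypothesis, this excludes the ratio $2^{(\log N)^{1-\epsilon}}$ on inputs of length $N$. A polynomial ratio is achievable at every fixed rank.

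## 1 Introduction

Training a Wasserstein GAN (WGAN) (Arjovsky et al., 2017) requires solving a non-convex, non-concave game. For two-layer discriminators with quadratic activation, Sahiner et al. (2022) reduced this game to covariance matching. They then trained a two-layer ReLU generator in two convex steps. The first finds optimal outputs by singular value thresholding, and the second finds weights of minimum norm that produce those outputs.

This separation uses the regularizer $\|G\|_F^2$, where $G$ is the matrix of generated samples. The convex theory of supervised networks is built on weight decay instead, and Sahiner et al. also handle a weight-decayed ReLU generator against a linear discriminator. It is thus natural to expect the quadratic case to admit weight decay too.

We show that it does not. Covariance matching determines $G$ only up to an orthogonal factor. The output penalty is indifferent to this factor, whereas weight decay must select it, and the selection is intractable (see Table 1).

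**Table 1:** Complexity of WGAN training against a quadratic-activation discriminator.

| Generator | Output penalty (Sahiner et al.) | Weight decay (this paper) |
|---|---|---|
| Linear | closed form | closed form |
| 2-layer ReLU, noise of rank 1 | polynomial time | closed form |
| 2-layer ReLU, noise of rank 2 | polynomial time | strongly NP-hard |
| 2-layer ReLU, noise of rank 4 | polynomial time | Densest $k$-Subgraph-hard to approximate |

**Contributions.**

- We prove strong NP-hardness for a generator with one scalar input and unlimited width. One rank lower, the problem has a closed form.
- We give a gap-preserving reduction from Densest $k$-Subgraph with four-dimensional noise and white data, and complement it with a polynomial-ratio algorithm.
- We deduce that adding any positive amount of weight decay to the tractable objective of Sahiner et al. makes it NP-hard.

### 1.1 Related Work

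Exact solutions of GANs are known for linear generators with Gaussian data (Feizi et al., 2020) and for some one-dimensional non-Gaussian models (Huang et al., 2025). The closest work is Sahiner et al. (2022). It builds on convex programs that train wide two-layer ReLU networks with weight decay in polynomial time at fixed rank (Pilanci & Ergen, 2020; Sahiner et al., 2021).

The hardness results we know for two-layer training rely on growing dimension or limited width. In growing dimension, Wang & Pilanci (2023) exclude the ratio $\sqrt{84/83}$ under weight decay, and Goel et al. (2021) obtain lower bounds from Densest $k$-Subgraph. In dimension two, Bertschinger et al. (2023) and Froese & Hertrich (2023) prove hardness under a tight neuron budget. Our instances have both fixed dimension and unlimited width.

We borrow several ideas. The relation between weight decay and variation of slopes is due to Savarese et al. (2019), with a vector-valued version in Nakhleh et al. (2024). Encoding linear equations by points on crossing ridges comes from Bertschinger et al. and Froese & Hertrich. Our intermediate assignment problem resembles those of Burkard et al. (1996).

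### 1.2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\dots$ for singular values. Constants in $O(\cdot)$ are absolute unless indicated.

Let $X\in\mathbb R^{n_r\times d_r}$ be the data and $Z\in\mathbb R^{n_f\times d_f}$ the noise. The generator $G=(ZW_1)_+W_2$ has $m_g\ge n_fd_r+1$ neurons. Fix any rational discriminator penalty $\beta_d>0$. By Corollary 3.2 of Sahiner et al. (2022), the WGAN with a quadratic-activation discriminator and generator regularizer $\mathcal R_g$ is equivalent to

$$\min\ \mathcal R_g\quad\text{s.t.}\quad\|X^\top X-G^\top G\|_2\le\beta_d. \tag{1}$$

We denote by $p^*$ its value under weight decay, $\mathcal R_g=\frac12(\|W_1\|_F^2+\|W_2\|_F^2)$.

**Cost.** The *cost* of a network $z\mapsto\sum_j(z^\top u_j)_+\mathbf v_j$ is $\sum_j\|u_j\|\|\mathbf v_j\|$. This is its least weight decay over rescalings of the neurons. By Carathéodory's theorem, the least cost of a given output is attained with $n_fd_r+1$ neurons. We may therefore minimize cost over networks of any width.

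**Targets.** The *targets* are $\tau_i=(\sigma_i(X)^2-\beta_d)_+^{1/2}$. Let $q$ be the number of positive targets, let $\tau=(\tau_1,\dots,\tau_q)$, and let $V$ hold the top $q$ right singular vectors of $X$.

All proofs are in the Appendix.

## 2 Overview of Main Results

**Theorem 2.1.** *Deciding whether $p^*\le B$ for a given rational $B$ is strongly NP-hard, even if $X$ is diagonal and the rows of $Z$ are $(t_i,1)$ for distinct $t_i\in[0,1]$. Unless P = NP, there is no fully polynomial approximation scheme for $p^*$ on these instances.*

Two more noise coordinates make even coarse approximation hard.

**Theorem 2.2.** *Given a graph with edge set $E$ on $n$ vertices, and integers $2\le k\le n$ and $1\le J\le|E|$, one can construct in polynomial time a number $B$ and an instance of (1), with $d_f=4$ and $X$ a multiple of the identity, such that:*

1. *If some $k$ vertices span at least $J$ edges, then $p^*\le B$.*
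2. *If $p^*\le gB$ for some $g\ge1$, then some $k$ vertices span $\Omega(J/g^{117})$ edges.*

A subpolynomial ratio for $p^*$ would thus give one for the value of Densest $k$-Subgraph, where the best known ratio is $O(n^{1/4+\epsilon})$ (Bhaskara et al., 2010).

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\delta>0$, 3SAT on $n$ variables has no $O(2^{n^{1-\delta}})$-time algorithm. Under it, Manurangsi (2026, Theorem 1) proves the following for every $\epsilon\in(0,1)$. No polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $2^{-(\log n)^{1-\epsilon}}\binom k2$ edges.

**Corollary 2.1.** *Assume Almost-ETH and let $\epsilon\in(0,1)$. No polynomial-time algorithm approximates $p^*$ within $2^{(\log N)^{1-\epsilon}}$ on inputs of length $N$, even if $d_f=4$ and $X$ is a multiple of the identity.*

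## 3 Quadratic Discriminators Fix the Spectrum

The thresholding formula of Sahiner et al. remains valid under weight decay.

**Lemma 3.1.** *The value $p^*$ is the least cost of a network, with any number of outputs, such that $\sigma_i(G)\ge\tau_i$ for all $i\le q$. If it is finite, it is attained in (1) with $G=L\,\mathrm{diag}(\tau)V^\top$ for some $L$ satisfying $L^\top L=I$.*

In particular, $p^*$ is monotone and positively homogeneous in $\tau$. All the difficulty lies in choosing $L$.

**Corollary 3.1.** *The least weight decay among minimizers of (1) with $\mathcal R_g=\|G\|_F^2$ is $p^*$. For every $\beta_g>0$, the value of (1) with*

$$\mathcal R_g=\|G\|_F^2+\tfrac{\beta_g}2\left(\|W_1\|_F^2+\|W_2\|_F^2\right)$$

*is $\|\tau\|^2+\beta_gp^*$. Both quantities are NP-hard to compute at rank two.*

## 4 Generator Parameterization and Hardness

### 4.1 Orthogonal Features Are Sorted

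If the generator works with fixed orthogonal features, large targets are simply assigned to large features.

**Proposition 4.1.** *Assume that (1) is feasible.*

1. *For $G=ZW$ and $\mathcal R_g=\frac12\|W\|_F^2$, a minimizer is $W^*=V_Z\,\mathrm{diag}(\tau_i/\sigma_i(Z))V^\top$, where $V_Z$ holds the top $q$ right singular vectors of $Z$.*
2. *For a ReLU generator with $Z=zw^\top$ and $\|w\|=1$, let $\rho_1\ge\rho_2$ be the norms of $(z)_+$ and $(-z)_+$, sorted. Then $q\le2$ and $p^*=\sum_{i\le q}\tau_i/\rho_i$.*
3. *For a ReLU generator with $Z$ of fixed rank $d$, applying part 1 to $O_d(n_f^{d-1})$ explicit features gives a feasible network of cost $O_d(n_f^{(d-1)/2})\,p^*$.*

### 4.2 Scalar Latent Codes Encode Matching

With a scalar input, cost is essentially the length of the path traced by the generator's derivative. We place the latent points in tight clusters of three. Each cluster makes the derivative traverse a triangle, whose base and height are set by two of the targets. Distributing the targets among the clusters is then a three-dimensional assignment problem.

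### 4.3 Four-Dimensional Noise Encodes Dense Subgraphs

We add one data dimension for each of many heavily scaled noise points. A projection of any feasible generator must then vanish on all these points. For generators that are sums of univariate functions, the zeros enforce linear equations. These make $J$ orthonormal outputs, placed on a set $F$ of $J$ edges, pay in proportion to $\sum_v\sqrt{\deg_F(v)}$, which is small when $F$ is dense.

There is no neuron budget to force this additive form. Instead, we repeat the gadget on a rapidly expanding grid, on which axis-parallel neurons serve many more copies than oblique ones.

## 5 Numerical Example

The factor $L$ matters already for $Z=(1,-\delta)^\top$ and $\tau=(1,\delta^2)$, where $0<\delta<1$. If $L$ is a rotation by $\theta$ and $s=\sin^2\theta$, the least cost of the corresponding output is

$$\sqrt{1-s+\delta^4s}+\delta^{-1}\sqrt{s+\delta^4(1-s)}.$$

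Both endpoints are local minima, with values $1+\delta$ and $\delta^2+\delta^{-1}$. At $\delta=0.1$ these are $1.1$ and $10.01$. The output penalty regards both as optimal, so the two-step method can exceed $p^*$ by an unbounded factor.

## 6 Conclusions

Under weight decay, a quadratic discriminator still determines the optimal covariance in closed form, but finding the cheapest ReLU generator with that covariance is NP-hard from rank two on. The choice of regularizer in the fixed-rank theorem of Sahiner et al. is therefore essential.

Our lower bounds concern worst-case noise matrices, and the rank-four construction uses large entries with polynomially many bits. The complexity for i.i.d. Gaussian noise remains open, as does constant-factor approximation at ranks two and three.

# Appendix

We use the standard trace inequality for symmetric matrices, with eigenvalues in opposite orders:

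$$\mathrm{tr}(MK)\ge\sum_i\lambda_i^\uparrow(M)\lambda_i^\downarrow(K). \tag{2}$$

## A Spectrum and Closed Forms

### A.1 Proof of Lemma 3.1 and Corollary 3.1

Feasibility in (1) gives $G^\top G\succeq X^\top X-\beta_dI$, and hence $\sigma_i(G)\ge\tau_i$.

Conversely, suppose these inequalities hold. Let $L$ and $V_G$ hold the top $q$ left and right singular vectors of $G$. Multiply $W_2$ on the right by the contraction $V_G\,\mathrm{diag}(\tau_i/\sigma_i(G))V^\top$. The cost does not increase, and the output becomes $L\,\mathrm{diag}(\tau)V^\top$. This output is feasible, since the residual in (1) has eigenvalues $\min(\sigma_i(X)^2,\beta_d)$. The minimum is attained because least cost is a norm on the space of realizable outputs.

Every feasible output has $\|G\|_F^2\ge\|\tau\|^2$, with equality for the output just constructed. One network therefore minimizes both penalties. The hardness statements follow from Theorem 2.1. ∎

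### A.2 Proof of Proposition 4.1

**Part 1.** Take a compact SVD of $Z$ with left factor $U$ and diagonal factor $\Sigma$. By (2), every feasible $W$ satisfies

$$\|W\|_F^2\ge\mathrm{tr}(\Sigma^{-2}U^\top GG^\top U)\ge\sum_{i\le q}\tau_i^2/\sigma_i(Z)^2.$$

The matrix $W^*$ is feasible and attains this bound.

**Part 2.** Merging neurons gives $G=z_1\mathbf v_1^\top+z_2\mathbf v_2^\top$, with cost at least $\|\mathbf v_1\|+\|\mathbf v_2\|$. Here $z_1,z_2$ are the orthogonal vectors $(\pm z)_+$, of norms $\rho_1,\rho_2$. The triangle inequality for the nuclear norm gives $\rho_1\|\mathbf v_1\|+\rho_2\|\mathbf v_2\|\ge\sum_i\tau_i$, which proves the lower bound when $q\le1$.

If $q=2$, we also have $\rho_2\|\mathbf v_2\|\ge\sigma_2(G)\ge\tau_2$. Add the two inequalities with weights $1/\rho_1$ and $1/\rho_2-1/\rho_1$. Orthogonal vectors $\mathbf v_i$ of norms $\tau_i/\rho_i$ attain the resulting bound.

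**Part 3.** After an orthogonal change of basis, assume $d_f=d$. The coordinate hyperplanes and the hyperplanes orthogonal to the nonzero rows of $Z$ cut $\mathbb R^d$ into pointed cones. These have $K=O_d(n_f^{d-1})$ extreme rays in total. Choose generators $u_l$ of the rays with $\|u_l\|_1=1$, and let $\tilde Z$ have columns $(Zu_l)_+$.

On each cone, both $(Zu)_+$ and $\|u\|_1$ are linear in $u$. An optimal output can thus be written as $\tilde ZW$, where the row norms of $W$ sum to at most $\sqrt d\,p^*$. The solution $W^*$ of part 1 for $\tilde Z$ defines a feasible network of cost at most

$$\sqrt K\|W^*\|_F\le\sqrt K\|W\|_F\le\sqrt{Kd}\,p^*.\qquad∎$$

## B Proof of Theorem 2.1

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete (Garey & Johnson, 1979, SP16). After subtracting the required sum from one list, it reads as follows. Given integers $a_l,b_l,c_l$ for $l\in[n]$, of absolute value at most $U=n^{O(1)}$, decide whether there are permutations $\pi,\rho$ with $a_{\pi(l)}+b_{\rho(l)}+c_l=0$ for all $l$.

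### B.1 An Assignment Problem for Triangles

The least perimeter of a triangle with base $x$ and height $y$ is $F(x,y)=x+\sqrt{x^2+4y^2}$, attained by the isosceles triangle. Let $\epsilon=1/(C_0nU^3)$ for a large integer constant $C_0$, and define

$$A(\pi,\rho)=\sum_lF\left(3e^{\epsilon(a_{\pi(l)}+3c_l/20)},\ 2e^{-\epsilon(b_{\rho(l)}+9c_l/40)}\right),\qquad A^*=\min_{\pi,\rho}A(\pi,\rho).$$

Taylor expansion gives

$$F(3e^\xi,2e^\zeta)=8+\tfrac{24\xi+16\zeta}5+\tfrac4{125}(93\xi^2-36\xi\zeta+68\zeta^2)+O(|\xi|^3+|\zeta|^3).$$

For $\xi=a+3c/20$ and $\zeta=-(b+9c/40)$, we have

$$93\xi^2-36\xi\zeta+68\zeta^2=18(a+b+c)^2+75a^2+50b^2-\tfrac{45}4c^2.$$

Hence, for an explicit rational $A_0=\Theta(n)$ independent of the permutations,

$$A(\pi,\rho)=A_0+\tfrac{72}{125}\epsilon^2\sum_l(a_{\pi(l)}+b_{\rho(l)}+c_l)^2+O(n\epsilon^3U^3).$$

Choose $C_0$ so that the error is at most $\epsilon^2/20$. Then

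$$A^*\le A_0+\epsilon^2/20\ \text{ on yes-instances},\qquad A^*\ge A_0+\epsilon^2/2\ \text{ on no-instances}. \tag{3}$$

### B.2 The Instance

Let $\eta=\epsilon^2/(C_1n^2)$ for a large integer constant $C_1$, and set

$$g_l=\eta^2e^{-3\epsilon c_l/20},\qquad h_l=\eta^3e^{9\epsilon c_l/40}.$$

There are $3n+2$ latent points: two end points $0$ and $(n+1)\eta$, and for each $l$ the cluster

$$l\eta,\qquad l\eta+g_l-h_l/2,\qquad l\eta+g_l+h_l/2.$$

There are also $3n+2$ targets:

- $n+2$ *large* targets equal to $3\eta^2$;
- $n$ *medium* targets $\mu_i=\sqrt6\,\eta^2e^{\epsilon a_i}$;
- $n$ *small* targets $\nu_j=\sqrt2\,\eta^3e^{-\epsilon b_j}$.

Put $X=\mathrm{diag}\big(\sqrt{\beta_d+\tau_i^2}\big)$. With $\alpha_l=\sqrt{2/3}\,g_l$ and $\alpha'_l=h_l/\sqrt2$, we have

$$A(\pi,\rho)=\sum_lF(\mu_{\pi(l)}/\alpha_l,\ \nu_{\rho(l)}/\alpha'_l). \tag{4}$$

Round $g_l$, $h_l$ and the entries of $X$ to rationals with a common, polynomially bounded denominator, so that $g_l,h_l,\tau_i$ change by factors $1+O(\eta)$. From now on these symbols denote the rounded values, and (4) holds up to $O(n\eta)$. We will prove

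$$p^*=A^*+O(n^2\eta). \tag{5}$$

Suppose a network takes values $y_1,y_2,y_3$ on cluster $l$. Define

$$s_l=\frac{(y_2+y_3)/2-y_1}{g_l},\qquad s'_l=\frac{y_3-y_2}{h_l},\qquad\hat s_l=\frac{y_2-y_1}{g_l-h_l/2}.$$

The chord slopes within the cluster are $\hat s_l$ and $s'_l$, and

$$s_l=\Big(1-\frac{h_l}{2g_l}\Big)\hat s_l+\frac{h_l}{2g_l}s'_l. \tag{6}$$

An orthogonal transformation replaces the rows $y_1,y_2,y_3$ of $G$ by

$$(y_1+y_2+y_3)/\sqrt3,\qquad\alpha_ls_l,\qquad\alpha'_ls'_l.$$

We call the first of these rows, and the rows of the two end points, *mean rows*. We call a chord between consecutive latent points *long* if it is not inside a cluster. Long chords span intervals of length at least $\eta/2$. Finally, let $\Pi(s,s')=\|s\|+\|s-s'\|+\|s'\|$ be the perimeter of the triangle $0,s,s'$.

### B.3 Upper Bound

Take optimal $\pi,\rho$. Let the mean rows be orthogonal vectors of norm $\tau_1$. For each $l$, take two further orthonormal directions $\mathbf e_l,\mathbf e'_l$, orthogonal to all others, and set

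$$s_l=x\mathbf e_l,\qquad s'_l=\tfrac x2\mathbf e_l+y\mathbf e'_l,\qquad\text{where }x=\mu_{\pi(l)}/\alpha_l,\quad y=\nu_{\rho(l)}/\alpha'_l.$$

The transformed output is block diagonal. Its $l$th $2\times2$ block has determinant $\mu_{\pi(l)}\nu_{\rho(l)}$ and top singular value $(1+O(\eta))\mu_{\pi(l)}$. All singular values therefore match the targets up to factors $1+O(\eta)$.

All output rows have norm $O(\eta^2)$, so long chords have slopes $O(\eta)$. By (6), $\hat s_l=s_l+O(\eta)$. Write the piecewise linear interpolant as

$$f(t)=f(0)\,(1)_++\sum_i(t-t_i)_+\mathbf v_i,$$

where the $\mathbf v_i$ are the initial slope and the successive changes of slope. Then

$$\sum_i\|\mathbf v_i\|=\sum_l\Pi(s_l,s'_l)+O(n\eta)=A^*+O(n\eta).$$

Each first-layer weight has norm $1+O(n\eta)$. Scaling $f$ by $1+O(\eta)$ and applying Lemma 3.1 gives $p^*\le A^*+O(n^2\eta)$. In particular, $p^*=O(n)$.

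### B.4 Lower Bound

By Lemma 3.1, some optimal network has singular values exactly $\tau$. Its output rows have norm $O(\eta^2)$, so its long chords have slopes $O(\eta)$.

The successive chord slopes of a scalar neuron $(at+b)_+$ are monotone and lie in an interval of length $|a|$. The cost is thus at least the total variation of the network's chord slopes. Since $s_l$ lies between $\hat s_l$ and $s'_l$ by (6),

$$p^*\ge\sum_l\Pi(\hat s_l,s'_l)-O(n\eta)\ge\sum_l\Pi(s_l,s'_l)-O(n\eta). \tag{7}$$

**Decoupling the clusters.** Delete the $n+2$ mean rows, and let $K$ be the Gram matrix of the remaining $2n$ rows. By interlacing, its sorted eigenvalues dominate the sorted list of all $\mu_i^2$ and $\nu_j^2$. In particular, $K\succ0$.

We can write $\sum_l\Pi(s_l,s'_l)=\Psi(K)$, where $\Psi(K)=\sum_w\sqrt{w^\top Kw}$. The sum is over $3n$ fixed nonzero vectors $w$, each supported on the two coordinates of one cluster. The function $\Psi$ is concave, and $M=\nabla\Psi(K)$ is positive semidefinite and block diagonal.

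Choose an eigenbasis of $M$ that respects the blocks. Let $K'$ be diagonal in this basis, with eigenvalues $\mu_i^2,\nu_j^2$ ordered oppositely to those of $M$. By concavity and (2),

$$\Psi(K')\le\Psi(K)+\mathrm{tr}\big(M(K'-K)\big)\le\Psi(K).$$

Factoring the blocks of $K'$ gives new vectors $s_l,s'_l\in\mathbb R^2$ for which the final bound in (7) still holds. The singular values of the $n$ matrices with rows $\alpha_ls_l,\alpha'_ls'_l$ now partition the medium and small targets.

**Evaluating one cluster.** By (7), $\|s'_l\|=O(n)$. The smaller singular value of block $l$ is at most $\alpha'_l\|s'_l\|=O(n\eta^3)$, so it is a small target. There are only $n$ small targets, so each block has exactly one medium target $\mu_{\pi(l)}$ and one small target $\nu_{\rho(l)}$.

Let $x=\|s_l\|$ be the base of the triangle $0,s_l,s'_l$, and let $y$ be its height. Then

$$\alpha_l\alpha'_lxy=\mu_{\pi(l)}\nu_{\rho(l)},\qquad\alpha_lx\le\mu_{\pi(l)}\le\alpha_lx+\alpha'_l\|s'_l\|.$$

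Hence $y\ge\nu_{\rho(l)}/\alpha'_l$ and $x\ge\mu_{\pi(l)}/\alpha_l-O(n\eta)$. We have $\Pi(s_l,s'_l)\ge F(x,y)$, and $F$ is increasing and Lipschitz. Thus (4) and (7) give $p^*\ge A^*-O(n^2\eta)$, which proves (5).

Choose $C_1$ so that the error in (5) is at most $\epsilon^2/20$. By (3), the threshold $B=A_0+\epsilon^2/5$ separates yes-instances from no-instances with relative gap $\Omega(\epsilon^2/n)$. All numerators and denominators are polynomially bounded. ∎

## C Proof of Theorem 2.2

### C.1 The Gadget

Let $\mathcal W$ be a multiset of $n^{O(1)}$ vectors in $\{\pm1\}^E$ whose coordinates, under uniform sampling, are unbiased and four-wise independent. Such a multiset can be built in polynomial time (Alon et al., 1986). For a matrix $Y$ with rows indexed by $E$, expanding the moments gives $\mathbb E\|\omega^\top Y\|^2=\|Y\|_F^2$ and $\mathbb E\|\omega^\top Y\|^4\le3\|Y\|_F^4$. By Hölder's inequality,

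$$\tfrac12\|Y\|_F\le\mathbb E_{\omega\in\mathcal W}\|\omega^\top Y\|\le\|Y\|_F. \tag{8}$$

Let $E(v)$ be the set of edges at vertex $v$. Fix an order on $E$. A *prefix* of a vector is obtained by zeroing a possibly empty final segment.

A *slot* $\alpha$ has a label $\ell_\alpha\in\{0,\pm1\}^E$ and a positive integer radius $w_\alpha$. We create:

- for each $\omega\in\mathcal W$, a slot with label $\omega$ and radius $1$;
- for each $\omega\in\mathcal W$ and vertex $v$, a slot with label $\omega$ zeroed outside $E(v)$ and radius $\lceil\sqrt k\rceil$;
- *auxiliary* slots labelled by all unit vectors $\mathbf 1_e$, all prefixes of the preceding labels, and the negatives of these vectors, each with radius equal to the number of auxiliary slots.

Define the norm

$$\Phi(Y)=\frac1{|\mathcal W|}\sum_\alpha\frac{\|\ell_\alpha^\top Y\|}{w_\alpha}.$$

Writing $Y_{E(v)}$ for the rows indexed by $E(v)$, (8) gives

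$$\Phi(Y)\ge\frac12\|Y\|_F+\frac1{4\sqrt k}\sum_v\|Y_{E(v)}\|_F. \tag{9}$$

Place the slots as disjoint intervals $[a_\alpha-w_\alpha,a_\alpha+w_\alpha]\subset[1,R]$, with integer centers and $R=n^{O(1)}$. The number of slots is at most $R$, and so are $n$, $|E|$ and $|\mathcal W|$.

The *positions* are the numbers $\pm a_\alpha$, labelled $\ell_\alpha$, and the numbers $0$ and $\pm(a_\alpha\pm w_\alpha)$, labelled $0$. Write $\ell(a)$ for the label of position $a$. Let $a_e$ and $\bar a_e$ be the centers of the auxiliary slots labelled $\mathbf 1_e$ and $-\mathbf 1_e$.

The gadget lies in $[-R,R]^3$. Its *heavy* points are all triples of positions whose labels sum to zero. Its *light* points are $(a_e,0,0)$ for $e\in E$.

### C.2 The Grid and the Instance

Let $T$ be the least power of two above $C_2R^{17}$, for a large constant $C_2$. Set

$$Q=4RT^2,\qquad S_i=\{Q^{tT^{i-1}}:t\in[T]\},\qquad S=S_1\times S_2\times S_3.$$

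Translate a copy of the gadget to each $\gamma\in S$. The copies are disjoint, and all coordinates are positive integers below $\Lambda=2Q^{T^3}$. Let $H$ be the total number of heavy points, and let $M=HT^2\Lambda^2$.

Each light point $x$ contributes the row $(x,\Lambda)$ to $Z$, and each heavy point contributes $M(x,\Lambda)$. All entries have polynomially many bits. We identify a network with the function $f(x)=\sum(u^\top x+b)_+\mathbf v$, whose cost is $\sum\|(u,b/\Lambda)\|\|\mathbf v\|$.

Let $X$ be a rational multiple of $I_{H+J}$ whose common target lies in $[T^{3/2},2T^{3/2}]$. By homogeneity, we may assume that the target equals $T^{3/2}$, at the loss of a factor of two. Put $B=C_3T|\mathcal W|\lceil\sqrt J\rceil$, where the constant $C_3$ is fixed in C.3 and does not depend on $C_2$.

**Lemma C.1.** *Let $\|u\|\le1$, $b\in\mathbb R$ and $\Gamma=\{\gamma\in S:|u^\top\gamma+b|\le2R\}$. Let $\Gamma_i$ be the projection of $\Gamma$ to coordinate $i$, and let $u_{(2)}$ be the second largest of $|u_1|,|u_2|,|u_3|$. Then*

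$$|u_i|\,|\Gamma_i|\le10,\qquad u_{(2)}|\Gamma|\le100T.$$

*Proof.* Since $|\Gamma_i|\le T$ and $\Gamma\subseteq\Gamma_1\times\Gamma_2\times\Gamma_3$, it suffices to show that $|u_i|\ge T^{-2}$ implies $|\Gamma_i|\le10$.

In that case $|u_i\gamma_i|\ge4R$. For $\gamma\in\Gamma$, the two largest of $|u_1\gamma_1|,|u_2\gamma_2|,|u_3\gamma_3|,|b|$ are therefore within a factor $6$ of each other. Fix which two terms these are.

Distinct elements of $S_j$ differ by a factor of at least $Q>36$. So do the quotients $\gamma_j/\gamma_{j'}$ of distinct pairs in $S_j\times S_{j'}$, because the exponents $tT^{j-1}-t'T^{j'-1}$ are distinct. The coordinates occurring in the two terms are thus uniquely determined.

If $\gamma_i$ is not among them, absorb the determined terms into $b$ and repeat with fewer variables. With one variable this leaves at most one value of $\gamma_i$, and with two variables at most three. With three variables it leaves at most $3+1+2\cdot3=10$. ∎

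### C.3 Completeness

Suppose $k$ vertices span at least $J$ edges. Let $Y^\star\in\mathbb R^{E\times J}$ have orthonormal rows on $J$ of these edges and zero rows elsewhere. By Cauchy–Schwarz, $\sum_v\|Y^\star_{E(v)}\|_F\le\sqrt{2Jk}$. Summing over the three kinds of slots gives $\Phi(Y^\star)\le4\sqrt J$.

Define

$$\varphi(t)=\sum_\alpha\left(1-\frac{\big||t|-a_\alpha\big|}{w_\alpha}\right)_+\ell_\alpha^\top Y^\star,\qquad f(x)=\sum_{i=1}^3\sum_{s\in S_i}\varphi(x_i-s).$$

At each position, $\varphi(a)=\ell(a)^\top Y^\star$. Hence $f$ vanishes on all heavy points and equals $Y^\star$ on the light points of every copy. A unit-height hat of radius $w$ uses three neurons and costs $O(1/w)$, so $f$ costs $O(T|\mathcal W|\sqrt J)$.

For each heavy point $x_0$, add one output coordinate

$$\frac{T^{3/2}}M\big(1-|\theta^\top(x-x_0)|\big)_+,\qquad\theta=(1,\Lambda,\Lambda^2).$$

The values $\theta^\top x$ at the sample points are distinct integers, so this coordinate vanishes at every other sample point. Together these coordinates cost $O(H\Lambda^2T^{3/2}/M)=O(1)$.

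The combined output satisfies $G^\top G=T^3I_{H+J}$. Thus $p^*\le B$ for a suitable $C_3$.

### C.4 Soundness

Suppose $p^*\le gB$. If $g>n$, a single edge proves the claim, so assume $g\le n\le R$.

**Step 1: Vanishing on the heavy points.** Take an optimal network with $G^\top G=T^3I_{H+J}$. Its $H$ heavy rows have a common kernel of dimension at least $J$. Project the outputs orthogonally onto a $J$-dimensional subspace of this kernel, which does not increase the cost. We obtain

$$f(x)=\sum_\nu(x^\top u^\nu+b^\nu)_+\mathbf v^\nu,\qquad\|u^\nu\|\le1,\qquad\sum_\nu\|\mathbf v^\nu\|=T|\mathcal W|\,\mathcal C,$$

where $\mathcal C=O(g\sqrt J)$ and $f$ vanishes on every heavy point.

Let $Y_\gamma\in\mathbb R^{E\times J}$ hold the values of $f$ on the light points of copy $\gamma$. For uniform $\gamma\in S$,

$$\mathbb E\,Y_\gamma^\top Y_\gamma=I_J. \tag{10}$$

Let $\Gamma^\nu$ be the set in Lemma C.1 for neuron $\nu$. If $\gamma\notin\Gamma^\nu$, this neuron is affine on $\gamma+[-R,R]^3$. Define

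$$m_i(\gamma)=\frac1{|\mathcal W|}\sum_\nu\|\mathbf v^\nu\||u_i^\nu|\,\mathbb 1[\gamma_i\in\Gamma_i^\nu],\qquad\mathrm{err}(\gamma)=\sum_\nu\|\mathbf v^\nu\|u^\nu_{(2)}\,\mathbb 1[\gamma\in\Gamma^\nu],$$

and let $m=\min_im_i$. The three $m_i$ are independent, and $m^3\le m_1m_2m_3$. Lemma C.1 therefore gives

$$\mathbb Em\le10\,\mathcal C,\qquad\mathbb Em^3\le(10\,\mathcal C)^3,\qquad\mathbb E\,\mathrm{err}\le100R\,\mathcal C/T. \tag{11}$$

**Step 2: Each copy nearly obeys the labels.** Fix $\gamma$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate directions. For $x\in[-R,R]^3$, the expression

$$f(\gamma+x)-\sum_if(\gamma+x_i\mathbf e_i)+2f(\gamma)$$

annihilates affine functions and functions of one coordinate. On the cube, a scalar neuron is within $2Ru_{(2)}$ of a function of one coordinate. The expression thus has norm at most $\varepsilon:=12R\,\mathrm{err}(\gamma)$.

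For a position $a$, let $\psi_i(a)=f(\gamma+a\mathbf e_i)-\ell(a)^\top Y_\gamma$. Since the origin of the gadget is heavy, every heavy triple $x$ satisfies

$$\|\psi_1(x_1)+\psi_2(x_2)+\psi_3(x_3)\|\le\varepsilon.$$

We have $\psi_i(a)=0$ whenever $\ell(a)=0$, and also $\psi_1(a_e)=0$. A triple with a zero coordinate transfers a bound from a position on one axis to any oppositely labelled position on another axis, with loss $\varepsilon$. Three transfers give $\|\psi_i(a)\|\le3\varepsilon$ for all $i$ and all $a$ labelled $\pm\mathbf 1_e$.

Every other nonzero label has the form $\ell'\pm\mathbf 1_e$, where $-\ell'$ is a label with one fewer nonzero entry. The corresponding heavy triple increases the bound by at most $4\varepsilon$. By induction, for all $i$ and $a$,

$$\|\psi_i(a)\|\le4|E|\varepsilon\le48R^2\,\mathrm{err}(\gamma). \tag{12}$$

**Step 3: Local lower bounds on cost.** Restrict a scalar neuron to the line $t\mapsto\gamma+t\mathbf e_i$, and call the restriction $\phi$. If $u_i\ne0$, its kink is at $\kappa=-(u^\top\gamma+b)/u_i$, and

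$$h_{i,\alpha}(\gamma):=\frac{2\phi(a_\alpha)-\phi(a_\alpha-w_\alpha)-\phi(a_\alpha+w_\alpha)}{2w_\alpha}=-\frac{|u_i|}2\left(1-\frac{|\kappa-a_\alpha|}{w_\alpha}\right)_+.$$

If $u_i=0$, this second difference is zero. Because the slots are disjoint, the vector $h_i=(h_{i,\alpha})_\alpha$ has $\ell_1$ norm at most $|u_i|/2$ and is $(|u_i|/2)$-Lipschitz in $\kappa$ in that norm. It vanishes unless $|\kappa|<R$, and hence unless $\gamma\in\Gamma$.

The slot endpoints on each axis are heavy, so $f(\gamma+a_\alpha\mathbf e_i)/w_\alpha=\sum_\nu h^\nu_{i,\alpha}(\gamma)\mathbf v^\nu$. Put $P=48R^3$. Summing over slots and using (12), we obtain

$$\Phi(Y_\gamma)\le m(\gamma)+P\,\mathrm{err}(\gamma), \tag{13}$$

and, for every $i$ and all $\gamma,\gamma'$,

$$\Phi(Y_\gamma-Y_{\gamma'})\le\frac1{|\mathcal W|}\sum_\nu\|\mathbf v^\nu\|\,\|h_i^\nu(\gamma)-h_i^\nu(\gamma')\|_1+P\,\mathrm{err}(\gamma)+P\,\mathrm{err}(\gamma'). \tag{14}$$

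We also need a bound without an error term. In each coordinate direction, the light point $(a_e,0,0)$ is the midpoint of two heavy points at distance at most $R$ from it. These are the endpoints of its slot, the points $(a_e,\pm\bar a_e,0)$, and the points $(a_e,0,\pm\bar a_e)$. Second differences therefore bound every row norm of $Y_\gamma$ by $R|\mathcal W|m_i(\gamma)$, for each $i$. Hence

$$\|Y_\gamma\|_F\le P\,m(\gamma). \tag{15}$$

**Step 4: The output is spread over many copies.** Let $y=\|Y_\gamma\|_F/\sqrt J$, so that $\mathbb Ey^2=1$ by (10). Set $y_1=\min(y,2m/\sqrt J)$ and $y_2=y-y_1$. By (9), (13) and (15),

$$0\le y_2\le\min(2P\,\mathrm{err},\,Pm)/\sqrt J.$$

Cauchy–Schwarz and (11) give

$$(\mathbb Ey_2^2)^2\le\mathbb Ey_2\cdot\mathbb Ey_2^3=O(P^4g^4R/T)=O(R^{17}/T).$$

For large $C_2$ this is at most $1/16$, so $\mathbb Ey_1^2\ge1/4$ by the triangle inequality. Since $\mathbb Ey_1^3=O(g^3)$, the inequality $(\mathbb Ey_1^2)^2\le\mathbb Ey_1\cdot\mathbb Ey_1^3$ yields

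$$\mathbb E\|Y_\gamma\|_F\ge c\sqrt J/g^3, \tag{16}$$

where the constant $c>0$ does not depend on $C_2$.

**Step 5: The output varies slowly across the grid.** Fix a neuron, axes $i\ne j$, and a grid line in direction $j$. We claim that the total $\ell_1$ variation of $h_i$ along the line is at most $3|u_i|\,\mathbb 1[\gamma_i\in\Gamma_i]$.

The variation is zero if $\gamma_i\notin\Gamma_i$ or $u_iu_j=0$. Otherwise, $\kappa$ moves monotonically, and each step is at least $Q$ times the previous one. The steps fall into three groups:

- Steps shorter than $1$ have total length less than $2$.
- At most one step has length in $[1,2R]$.
- The endpoints of the remaining steps are more than $2R$ apart, so $h_i$ is nonzero at no more than one of them.

Each group contributes at most $|u_i|$, which proves the claim.

Let $r\le T$ be a power of two. Split each $S_j$ into $r$ equal runs of consecutive elements, so that $S$ is divided into $r^3$ cells. Obtain $\gamma'$ from uniform $\gamma$ by resampling coordinate $j$ within its run. The claim and Lemma C.1 give

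$$\mathbb E\|h_i(\gamma)-h_i(\gamma')\|_1\le\frac{3|u_i|}r\cdot\frac{|\Gamma_i|}T\le\frac{30}{rT}.$$

Let $\bar Y_\gamma$ be the average of $Y$ over the cell containing $\gamma$. Resample the three coordinates in turn. By (14), the triangle inequality and Jensen's inequality,

$$\mathbb E\,\Phi(Y_\gamma-\bar Y_\gamma)\le\frac{90\,\mathcal C}r+6P\,\mathbb E\,\mathrm{err}=O\left(g\sqrt J\Big(\frac1r+\frac{R^4}T\Big)\right).$$

For large $C_2$, we can choose $r=\Theta(g^4)$ so that this is at most $c\sqrt J/(4g^3)$. By (9) and (16), some cell average $\bar Y$ then satisfies $\|\bar Y\|_F\ge c\sqrt J/(2g^3)$.

This cell has probability $r^{-3}$. Jensen's inequality, with (10), (11) and (13), gives

$$\bar Y^\top\bar Y\preceq r^3I,\qquad\Phi(\bar Y)\le r^3\,\mathbb E\,\Phi(Y_\gamma)=O(g^{13}\sqrt J).$$

**Step 6: Extracting a subgraph.** By Step 5 and (9), there is $D=O(g^{13})$ such that the rows $\bar Y_e$ satisfy

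$$\|\bar Y_e\|\le D,\qquad\sum_e\|\bar Y_e\|^2\ge J/D,\qquad\sum_v\|\bar Y_{E(v)}\|_F\le D\sqrt{Jk}.$$

Let $U$ be the set of vertices with $\|\bar Y_{E(v)}\|_F\ge\sqrt{J/k}/(2D^2)$. Then $|U|\le2D^3k$, and

$$\sum_{v\notin U}\|\bar Y_{E(v)}\|_F^2\le\frac{\sqrt{J/k}}{2D^2}\cdot D\sqrt{Jk}=\frac J{2D}.$$

The edges inside $U$ thus carry squared norm at least $J/(2D)$, so there are at least $J/(2D^3)$ of them.

If $|U|\le k$, extend $U$ to $k$ vertices. Otherwise, a random $k$-subset of $U$ keeps each edge with probability at least $k(k-1)/|U|^2\ge1/(8D^6)$. In either case, some $k$ vertices span at least $J/(16D^9)=\Omega(J/g^{117})$ edges. ∎

### C.5 Proof of Corollary 2.1

Reject graphs with fewer than $\binom k2$ edges, and otherwise apply Theorem 2.2 with $J=\binom k2$. The instance has length $N=n^{O(1)}$. For $g=2^{(\log N)^{1-\epsilon}}$, we have

$$g^{117}=2^{O((\log n)^{1-\epsilon})}=o\big(2^{(\log n)^{1-\epsilon/2}}\big).$$

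For large $n$, a $g$-approximation would therefore distinguish the two cases of Manurangsi's theorem with parameter $\epsilon/2$. ∎
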